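\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{\textbf{The Fisher-Width Generalization Bound:\\
A Pathwise Proof from a Two-Point Identity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher width is the Gaussian width of a parameter set, measured in the Fisher metric at a base point. \citet{Ky2026a} showed that it controls the uniform generalization gap of a bounded Fisher-Lipschitz loss, using the majorizing measure theorem. The shortest alternative known to us still has three parts: symmetrization, a vector contraction inequality, and McDiarmid's inequality.

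We prove the theorem without these tools. The formula for the expected maximum of two Gaussian variables gives a one-line deterministic inequality. Summed along the sample, it bounds each one-sided gap by the width term plus a scalar martingale, and the Azuma--Hoeffding inequality finishes the proof. The confidence term is unchanged and the constant is explicit. The same argument covers singular Fisher matrices and dependent observations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Generalization on Statistical Manifolds}

How far an empirical risk can stray from its mean, uniformly over a parameter set, depends on the size of that set. In a statistical model it is natural to measure size with the Fisher information matrix \(G_0=G(\theta_0)\) at a base point, that is, with \(\|h\|_{G_0}=\|G_0^{1/2}h\|_2\). This leads to the following notion, due to \citet{Ky2026a}.

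\begin{definition*}[Fisher Width]
For a nonempty compact set \(T\subset\R^d\), put
\[
w_{G_0}(T)=\E\max_{\theta\in T}\langle g,G_0^{1/2}\theta\rangle,
\qquad g\sim\mathcal N(0,I_d).
\]
\end{definition*}

The main theorem of that paper (Theorem~5.6) concerns a loss that takes values in \([0,B]\), vanishes at \(0\in T\), and is \(L\)-Lipschitz for \(\|\cdot\|_{G_0}\). With probability at least \(1-\delta\), the population risk \(R\) and the empirical risk \(\widehat R_n\) satisfy
\begin{equation}
\label{eq:main}
\sup_{\theta\in T}\bigl|R(\theta)-\widehat R_n(\theta)\bigr|
\le
\frac{CL\,w_{G_0}(T-T)}{\sqrt n}
+B\sqrt{\frac{\log(1/\delta)}{2n}},
\end{equation}
where \(C\) is a universal constant.

Existing proofs bound the mean of the supremum and then, separately, its fluctuations. We obtain both terms from one telescoping sum. The observations are revealed in order, and a Gaussian vector stands in for those not yet seen. Each new observation raises the resulting maximum by no more than its centered loss at a randomized parameter chosen before it arrives. These increments form a martingale.

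\subsection{Main Contributions}

\begin{itemize}
\item[(C1)] We isolate a deterministic inequality, with a one-line proof, that exchanges a Lipschitz function inside a maximum for a Gaussian linear function (Lemma~\ref{lem:exchange}).

\item[(C2)] We derive \eqref{eq:main} from it under the original hypotheses (Theorem~\ref{thm:main}). The only other tool is the scalar Azuma--Hoeffding inequality, whose short proof is included.

\item[(C3)] We show that a small change gives \(C=2\), and that the proof does not need independent observations (Section~\ref{subsec:refinements}).
\end{itemize}

\subsection{Related Work}

\paragraph{Chaining.}
The proof of \citet{Ky2026a} combines symmetrization, generic chaining, the majorizing measure theorem \citep{Talagrand1987}, and the inequality of \citet{McDiarmid1989}. There are now new approaches to majorizing measures \citep{Liu2025,Zadik2026}, but they address a much harder problem than \eqref{eq:main}. The very short comparison argument of \citet{SongTalagrand2026} takes Talagrand's 1987 theorem as an input.

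\paragraph{Comparison and contraction.}
It is known that chaining can be avoided. After symmetrization one may pass from signs to Gaussian multipliers and apply the Slepian or Sudakov--Fernique inequality, as in \citet[Theorem~14]{BartlettMendelson2002} and \citet[Remark~C.4]{LemirePaquin2026}. A more elementary option is the vector contraction inequality of \citet{Maurer2016}, which extends an argument of \citet{MeirZhang2003}. Indeed, \citet[Section~3]{Ky2026b} notes that a bound of the form \eqref{eq:main} follows by symmetrization and contraction. The route through Maurer's inequality is the simplest earlier proof we know, and the closest to ours. We take from it the replacement of one summand at a time and the representation of a norm as a Gaussian first moment. Section~\ref{subsec:comparison} describes the difference.

\paragraph{Perturbed leaders and online learning.}
The maximizers in our proof are perturbed leaders \citep{Hannan1957,KalaiVempala2005}. Substituting noise for future data is the random playout of \citet{RakhlinShamirSridharan2012}. Deducing a tail bound from a pathwise regret inequality is the method of \citet{RakhlinSridharan2017} and \citet{LugosiNeu2023}. For nonconvex Lipschitz losses, \citet{SuggalaNetrapalli2020} obtained regret of order \(\sqrt n\). \citet[Chapter~14]{Hazan} bounds the regret through Gaussian width, using the be-the-leader lemma and a stability estimate that also involves a second Gaussian vector. Our inequality \eqref{eq:pathwise} is a regret bound of this kind. We claim neither that framework nor the rate as new. Our contribution is Lemma~\ref{lem:exchange}, which we have not seen stated elsewhere and which makes a stability analysis unnecessary, together with the resulting proof of \eqref{eq:main}.

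\section{Fisher Width and Gaussian Exchange}
\label{sec:exchange}

\subsection{Basic Properties}

Throughout, \(G_0\) may be any positive semidefinite matrix, and Lipschitz constants refer to the seminorm \(\|\cdot\|_{G_0}\). Set
\[
W(\theta)=\sqrt{2\pi}\,\langle g,G_0^{1/2}\theta\rangle,
\qquad\text{so that}\qquad
\E_g\max_T W=\sqrt{2\pi}\,w_{G_0}(T).
\]
Here and below, \(\E_g\) integrates over \(g\) with everything else fixed. Since \(\max\{x,y\}=\frac12(x+y+|x-y|)\) and a standard normal variable has mean absolute value \(\sqrt{2/\pi}\), we have the \emph{two-point identity}
\begin{equation}
\label{eq:two-point}
\E_g\max\{W(u),W(v)\}=\|u-v\|_{G_0}.
\end{equation}
Also \(w_{G_0}(T-T)=2w_{G_0}(T)\), because \(g\) and \(-g\) have the same law.

\subsection{The Exchange Inequality}

\begin{lemma}[Exchange inequality]
\label{lem:exchange}
Let \(T\subset\R^d\) be finite, let \(a:T\to\R\) be any function, and let \(v\) be a maximizer of \(a\). Then every \(\Lambda\)-Lipschitz function \(f:T\to\R\) satisfies
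\[
\max_T\,(a+f)\le f(v)+\E_g\max_T\,(a+\Lambda W).
\]
\end{lemma}

\begin{proof}
For each \(u\in T\), use first \eqref{eq:two-point} and then \(a(u)\le a(v)\):
\[
a(u)+f(u)-f(v)
\le a(u)+\Lambda\,\E_g\max\{W(u),W(v)\}
\le \E_g\max_T\,(a+\Lambda W).
\qedhere
\]
\end{proof}

Note that the point \(v\) does not depend on \(f\).

\section{Generalization Bound}
\label{sec:generalization}

\subsection{Setup and assumptions}

The observations \(z_1,\ldots,z_n\) are independent with common law \(\mathcal D\). The loss \(\ell(\theta;z)\) is measurable in \(z\), the parameter \(\theta\) ranges over a compact set \(T\subset\R^d\), and
\[
R(\theta)=\E_{z\sim\mathcal D}\,\ell(\theta;z),
\qquad
\widehat R_n(\theta)=\frac1n\sum_{k=1}^n\ell(\theta;z_k).
\]
The hypotheses are those of \citet[Section~5.1]{Ky2026a}.

\begin{assumption}[Centering and boundedness]
\label{ass:bounded}
We have \(0\in T\), \(\ell(0;\cdot)=0\), and \(0\le\ell\le B\).
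\end{assumption}

\begin{assumption}[Fisher-Lipschitz loss]
\label{ass:lipschitz}
For each \(z\), the function \(\ell(\cdot;z)\) is \(L\)-Lipschitz on \(T\) with respect to \(\|\cdot\|_{G_0}\).
\end{assumption}

We use one classical fact about real random variables \citep{Hoeffding1963,Azuma1967}. Appendix~\ref{app:azuma} recalls its proof.

\begin{lemma}[Azuma--Hoeffding]
\label{lem:azuma}
Let \(D_k\) be a measurable function of \(z_1,\ldots,z_k\), for \(1\le k\le n\). Suppose that, conditionally on \(z_1,\ldots,z_{k-1}\), it has mean zero and lies in an interval of length \(b\). Then, for \(\eta\in(0,1)\),
\[
\Prob\left(\frac1n\sum_{k=1}^nD_k>b\sqrt{\frac{\log(1/\eta)}{2n}}\right)\le\eta.
\]
\end{lemma}

\subsection{Main theorem}

\begin{theorem}[Fisher-width generalization bound]
\label{thm:main}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:lipschitz} hold, and let \(\delta\in(0,1)\). Then \eqref{eq:main} holds with probability at least \(1-\delta\), with \(C=13/4\).
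\end{theorem}

\begin{proof}
We may assume that \(T\) is finite. Indeed, take increasing finite subsets that contain \(0\) and have dense union. Their widths are at most that of \(T\). By continuity, the event that the gap exceeds a given level somewhere on \(T\) is the increasing union of the same events for these subsets. Fix an ordering of \(T\), and write \(w=w_{G_0}(T)\).

\medskip
\noindent\textbf{Step 1: Telescoping.}
Fix the sample and a sign \(s\in\{-1,1\}\). The functions \(f_k=s\,(\ell(\cdot;z_k)-R)\) are \(2L\)-Lipschitz. For \(0\le k\le n\), put
\[
\Phi_k=\E_g\max_T\bigl(f_1+\dots+f_k+2L\sqrt{n-k}\,W\bigr).
\]
For \(k\ge1\) and fixed \(g\), let \(v_k\) be the first maximizer of
\[
a_k=f_1+\dots+f_{k-1}+2L\sqrt{n-k}\,W.
\]
Lemma~\ref{lem:exchange}, with a copy \(W'\) of \(W\) built from an independent vector \(g'\), gives
\[
\max_T\,(a_k+f_k)\le f_k(v_k)+\E_{g'}\max_T\,(a_k+2LW').
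\]
Average over \(g\). Since \(\sqrt{n-k}\,W+W'\) has the law of \(\sqrt{n-k+1}\,W\), the result is
\[
\Phi_k\le D_k+\Phi_{k-1},
\qquad\text{where } D_k=\E_g f_k(v_k).
\]
Now \(\Phi_0=2L\sqrt{2\pi n}\,w\) and \(\Phi_n=n\max_T s(\widehat R_n-R)\). Summing over \(k\) shows that, for every sample,
\begin{equation}
\label{eq:pathwise}
\max_T\, s(\widehat R_n-R)
\le\frac{2\sqrt{2\pi}\,Lw}{\sqrt n}+\frac1n\sum_{k=1}^nD_k.
\end{equation}

\medskip
\noindent\textbf{Step 2: The scalar remainder.}
By centering and \eqref{eq:two-point},
\[
\ell(\theta;z)\le L\|\theta\|_{G_0}
=L\,\E_g\max\{W(\theta),W(0)\}\le\sqrt{2\pi}\,Lw.
\]
Hence \(0\le\ell\le b:=\min\{B,\sqrt{2\pi}\,Lw\}\). In the expression
\[
D_k=s\sum_{\theta\in T}\Prob_g(v_k=\theta)\,\bigl(\ell(\theta;z_k)-R(\theta)\bigr),
\]
the weights sum to one and are measurable functions of \(z_1,\ldots,z_{k-1}\) alone. Given those observations, \(D_k\) therefore has mean zero and lies in an interval of length \(b\). By Lemma~\ref{lem:azuma}, with probability at least \(1-\delta/2\),
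\[
\frac1n\sum_{k=1}^nD_k
\le b\sqrt{\frac{\log2+\log(1/\delta)}{2n}}
\le\frac{\sqrt{\pi\log2}\,Lw}{\sqrt n}
+B\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
Insert this in \eqref{eq:pathwise} and take a union bound over the two signs. Since \(2\sqrt{2\pi}+\sqrt{\pi\log2}<13/2\) and \(2w=w_{G_0}(T-T)\), we obtain \eqref{eq:main}.
\end{proof}

\subsection{Refinements}
\label{subsec:refinements}

Theorem~\ref{thm:main} does not depend on the following two remarks.

\begin{remark}[The constant \(C=2\)]
\label{rem:constant}
In Step~1, replace \(2L\) by \(L\) in \(\Phi_k\) and \(a_k\), and let \(v_k\) be the first maximizer of \(a_k-2sR\). For every \(u\in T\) we then have \(sR(v_k)-sR(u)\le\frac12(a_k(v_k)-a_k(u))\), and so
\[
a_k(u)+f_k(u)-f_k(v_k)
\le\frac{a_k(u)+a_k(v_k)}2+L\|u-v_k\|_{G_0}
\le\E_{g'}\max_T\,(a_k+LW').
\]
For the last inequality, restrict the maximum to \(\{u,v_k\}\) and argue as for \eqref{eq:two-point}, using \(\E|c+Z|\ge\E|Z|\) for a constant \(c\) and a symmetric variable \(Z\). This halves the width term in \eqref{eq:pathwise}, and Step~2 is unaffected. As \(\sqrt{2\pi}+\sqrt{\pi\log2}<4\), the theorem holds with \(C=2\).
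\end{remark}

\begin{remark}[Dependent observations]
Drop independence, and suppose that \(z_k\) has a regular conditional law \(\mathcal D_k\) given \(z_1,\ldots,z_{k-1}\). Put \(R_k=\int\ell(\cdot;z)\,\mathcal D_k(dz)\). The functions \(f_k=s\,(\ell(\cdot;z_k)-R_k)\) are still \(2L\)-Lipschitz, determined by \(z_1,\ldots,z_k\), and conditionally centered. The same two steps then give \eqref{eq:main} with \(R\) replaced by \(\frac1n\sum_kR_k\).
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{What Has Been Removed}
\label{subsec:comparison}

Table~\ref{tab:proofs} lists the ingredients of the available proofs. The contraction route passes over the sample three times. First, a ghost sample and random signs make the summands symmetric. Second, an induction replaces each signed summand by a Gaussian one, through a lemma that averages over the sign and compares two coupled suprema. This controls only the mean. Third, McDiarmid's inequality builds the Doob martingale of the supremum, bounds its increments, and applies Lemma~\ref{lem:azuma}.

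Lemma~\ref{lem:exchange} holds for each fixed Lipschitz function, so the first pass is not needed. Its remainder \(f(v)\) already supplies the martingale differences, so the Doob construction is not needed either. One pass remains, and its inductive step is a single line.

\begin{table}[h]
\centering
\caption{Ingredients of four proofs of \eqref{eq:main}.}
\label{tab:proofs}
\small
\begin{tabular}{llll}
\toprule
Route & Preparation & Geometric step & Tail bound\\
\midrule
Chaining & Symmetrization & Majorizing measures & McDiarmid\\
Comparison & Symmetrization & Sudakov--Fernique & McDiarmid\\
Contraction & Symmetrization & Maurer's inequality & McDiarmid\\
Pathwise (here) & None & Lemma~\ref{lem:exchange}, summed & Azuma--Hoeffding\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations and Future Directions}

\textbf{Lipschitz summands.}
The argument uses the Lipschitz bound on each observation's loss. Chaining needs only subgaussian increments of the whole process, and we give no new proof of that more general comparison.

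\textbf{Constants.}
We do not claim that \(C=2\) is optimal, and we do not know the best constant in \eqref{eq:main}.

\appendix

\section{Proof of the Azuma--Hoeffding Inequality}
\label{app:azuma}

\begin{proof}[Proof of Lemma~\ref{lem:azuma}]
This is the standard argument. The case \(b=0\) is trivial, so let \(b>0\). Let \(D\) have mean zero and lie in an interval of length \(b\), and put \(\psi(\lambda)=\log\E e^{\lambda D}\). Then \(\psi(0)=\psi'(0)=0\). Moreover, \(\psi''(\lambda)\) is the variance of an exponentially tilted law on the same interval, so it is at most \(b^2/4\). Thus \(\psi(\lambda)\le\lambda^2b^2/8\). Applying this conditionally to \(D_n,\ldots,D_1\) in turn, and then using Markov's inequality, we get
\[
\Prob\Bigl(\sum_{k=1}^nD_k>nt\Bigr)\le\exp\bigl(-\lambda nt+n\lambda^2b^2/8\bigr),
\qquad \lambda>0.
\]
Choose \(t=b\sqrt{\log(1/\eta)/(2n)}\) and \(\lambda=4t/b^2\).
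\end{proof}

\end{document}
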